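# A SHORT PROOF OF THE CONSISTENCY OF THE HILBERT PRODUCT KERNEL ESTIMATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an i.i.d. sample $X_1,\ldots,X_n$ from a density $f$ on $\mathbb{R}^d$, the Hilbert product kernel estimate of $f(x)$ is

$$\frac{d!}{n\,(2\log n)^d}\sum_{j=1}^n\prod_{i=1}^d\frac{1}{|x_i-X_{ji}|}\ .$$

The main theorem of Devroye and Krzyżak (2002) states that it tends to $f(x)$ in probability at almost all $x$, provided that $f$ and its marginals satisfy logarithmic integrability conditions. We give a short proof that needs only basic integration theory and the Lebesgue differentiation theorem for cubes. The proof never uses the integrability conditions, so the estimate is consistent for every density.

**Keywords and phrases.** Density estimation, Hilbert product kernel estimate, universal consistency, Laplace transform, Marcinkiewicz integral.

**Mathematics Subject Classifications:** Primary 62G07. Secondary 42B25.

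## 1. Introduction.

This note gives a short and self-contained proof that the Hilbert product kernel estimate, a density estimate with no smoothing factor, is weakly consistent almost everywhere.

Throughout, $X_1,\ldots,X_n$ are independent random vectors in $\mathbb{R}^d$ with common density $f$. Put

$$\pi(u)=\prod_{i=1}^d|u_i|\ ,\qquad c=\frac{2^d}{d!}\ .$$

For $n\ge2$, the estimate can then be written as

$$f_n(x)=\frac{1}{c\,n\log^d n}\sum_{j=1}^n\frac{1}{\pi(x-X_j)}\ .$$

Its radial predecessor, built on the $d$-th power of the Euclidean norm instead of $\pi$, is weakly consistent almost everywhere for all densities (Devroye and Krzyżak, 1999). The product version respects rescalings of the individual coordinates. The following result about it is Theorem 2 of Devroye and Krzyżak (2002).

**THEOREM 1.** *Suppose that $\int g\log^{s-1}(1+g)<\infty$ for every $s$-dimensional marginal $g$ of $f$, $1\le s\le d$, including $f$ itself. Then $f_n(x)\to f(x)$ in probability at almost all $x$.*

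The original proof is the only one known to us. It applies the strong differentiation theorem of Jessen, Marcinkiewicz and Zygmund (1935) to $f$ and to every marginal, folds $f$ into an orthant, and sorts the observations into $2^d$ classes according to which coordinates are close to those of $x$. The classes are compared stochastically with products of uniform random variables, and the resulting sums are handled by the stability theorem of Rogozin (1971).

We use none of these steps. The Laplace transform of $f_n(x)$ is an explicit function of a single convolution $H_t*f(x)$, so it suffices to find the asymptotic size of that convolution. Section 2 gives an upper bound, and section 3 turns the bound into a limit. Section 4 deduces the conclusion of Theorem 1 with no condition on $f$.

The devices involved are classical. In Lemma 1, a function is split according to the distance from a closed set, and the distant part is integrated over that set. This is the idea of the Marcinkiewicz integral (see Stein, 1970, chapter I), and the splitting is in the spirit of Calderón and Zygmund (1952). The closest general work we know of is that of Zo (1976), who treats approximations of the identity by the Calderón–Zygmund method. The passage through rational constants in Lemma 2 comes from the usual proof that almost all points are Lebesgue points. Laplace transforms are a standard tool for sums of positive random variables (Feller, 1971, chapter XIII), and they also appear in the analysis of the radial Hilbert regression estimate by Mitra and Sire (2021). No result from these works is assumed below.

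We write $\|u\|=\max_i|u_i|$ and measure all distances in this norm. Thus $B(x,r)=\{y:\|y-x\|\le r\}$ is a cube. The uniform density on $B(0,r)$ is denoted by $U_r$, so that the convolution $U_r*h(x)$ is the average of $h$ over $B(x,r)$. Besides Tonelli's theorem and dominated convergence, we need only the Lebesgue differentiation theorem (Stein, 1970, chapter I): *if $h$ is integrable, then $U_r*h(x)\to h(x)$ as $r\downarrow0$ at almost all $x$.*

## 2. Products of truncated inverses.

For $t\ge e$, clip the function $1/|v|$ to the range $[1,t]$ and form the product kernel:

$$k_t(v)=\max\bigl(1,\min(t,1/|v|)\bigr)\ ,\qquad K_t(u)=\prod_{i=1}^dk_t(u_i)\ .$$

Both increase with $t$. Since $\int_{\mathbb{R}}(k_t-1)=2\log t$, we have

$$\int_Jk_t\le5\log t\quad\text{for every interval $J$ of length at most 3.}\tag{1}$$

The function $1/k_t$ is at least $1/t$ and has Lipschitz constant one. Hence $k_t(v)\le2k_t(w)$ whenever $|v-w|\le1/t$. Multiplying over the coordinates and averaging gives

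$$K_t\le2^d\,K_t*U_{1/t}\ .\tag{2}$$

**LEMMA 1.** *If $h\ge0$ is integrable on $\mathbb{R}^d$, then at almost all $x$,*

$$\limsup_{t\to\infty}\frac{K_t*h(x)}{\log^dt}\le60^d\,h(x)\ .$$

**PROOF.** Let $Q$ be a closed unit cube with integer vertices, let $\lambda$ and $\rho$ be positive rationals, and set

$$F=\{x\in Q:\ U_r*h(x)\le\lambda\ \text{ for all }0<r\le\rho\}\ .$$

There are countably many such sets, and they are closed because $U_r*h$ is continuous. By the differentiation theorem, almost every $x$ has the following property: for each rational $\lambda>h(x)$, it lies in one of the sets $F$ with that value of $\lambda$. It is therefore enough to fix a nonempty $F$ and show that the limit superior is at most $60^d\lambda$ almost everywhere on $F$.

Define $T(y)=\max(e,1/\mathrm{dist}(y,F))$, with $T=\infty$ on $F$. Split $h$ into a part near $F$ and a part far from $F$:

$$h=g_t+b_t\ ,\qquad g_t=h\,I_{\{T>t\}}\ ,\qquad b_t=h\,I_{\{T\le t\}}\ .$$

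*The near part.* Let $t\ge\max(e,3/\rho)$. Then $g_t$ vanishes at all points at distance $1/t$ or more from $F$. If $U_{1/t}*g_t(z)>0$, then $z$ is consequently within $2/t$ of some $x'\in F$. In that case $z$ lies in the cube $Q^*$ of side 3 concentric with $Q$, and $B(z,1/t)\subseteq B(x',3/t)$, so that

$$U_{1/t}*g_t(z)\le3^d\,U_{3/t}*h(x')\le3^d\lambda\ .$$

Thus $U_{1/t}*g_t\le3^d\lambda I_{Q^*}$. By (2) and (1), we have everywhere

$$K_t*g_t\le2^d\,K_t*U_{1/t}*g_t\le6^d\lambda\,K_t*I_{Q^*}\le30^d\lambda\log^dt\ .\tag{3}$$

*The far part.* Fix $y\notin F$. Every $x\in F$ has a coordinate $i$ with $|x_i-y_i|\ge1/T(y)$, and for that coordinate $k_t(x_i-y_i)\le k_{T(y)}(x_i-y_i)$. Hence, by (1),

$$\int_FK_t(x-y)\,dx\le\sum_{i=1}^d\int_Qk_{T(y)}(x_i-y_i)\prod_{l\ne i}k_t(x_l-y_l)\,dx\le d\,5^d\log T(y)\,\log^{d-1}t\ .$$

Take $t_m=\exp(2^m)$, $m\ge0$. Using Tonelli's theorem and summing a geometric series, we get

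$$\int_F\sum_{m\ge0}\frac{K_{t_m}*b_{t_m}(x)}{\log^dt_m}\,dx\le d\,5^d\int_{\mathbb{R}^d\setminus F}h(y)\sum_{m:\,2^m\ge\log T(y)}\frac{\log T(y)}{2^m}\,dy\le2d\,5^d\int h<\infty\ .$$

So the series on the left converges at almost all $x\in F$, and its terms tend to zero there.

Together with (3), this shows that $\limsup_mK_{t_m}*h/\log^dt_m\le30^d\lambda$ almost everywhere on $F$. Finally, for $t_{m-1}\le t\le t_m$ we have $K_t/\log^dt\le2^dK_{t_m}/\log^dt_m$, which gives the bound $60^d\lambda$. □

## 3. An approximation of the identity.

For $t>0$, the kernel that occurs in the Laplace transform of $f_n(x)$ is

$$H_t(u)=t\left(1-e^{-1/(t\pi(u))}\right)\ ,$$

with $H_t(u)=t$ when $\pi(u)=0$. For $t\ge e$,

$$0\le H_t\le\min(t,1/\pi)\le K_t\ .\tag{4}$$

For the last inequality, note that all factors of $K_t(u)$ are at least one. Either some factor equals $t$, or the $i$-th factor is at least $1/|u_i|$ for every $i$.

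**LEMMA 2.** *For every density $f$, at almost all $x$,*

$$\lim_{t\to\infty}\frac{H_t*f(x)}{\log^dt}=c\,f(x)\ .$$

**PROOF.** We first show that for each $a>0$,

$$\frac{1}{\log^dt}\int_{B(0,a)}H_t\to c\ .\tag{5}$$

Since $a^dH_t(au)=H_{a^dt}(u)$, we may take $a=1$. If $u$ is uniform on $B(0,1)$, then $\log(1/\pi(u))$ is a sum of $d$ independent standard exponential variables and has density $s^{d-1}e^{-s}/(d-1)!$. With $\varphi(z)=z(1-e^{-1/z})$, the substitution $s=w\log t$ yields

$$\frac{1}{\log^dt}\int_{B(0,1)}H_t=2^d\int_0^\infty\varphi(t^{1-w})\,\frac{w^{d-1}}{(d-1)!}\,dw\ .$$

As $t\to\infty$, $\varphi(t^{1-w})$ tends to one for $w<1$ and to zero for $w>1$. It is at most $e^{1-w}$ for $t\ge e$, because $\varphi(z)\le\min(1,z)$. By dominated convergence, the right-hand side tends to $2^d/d!=c$, which proves (5).

Now let $Q$ be an open cube and let $x\in Q$. The set $x-Q$ contains one cube centered at the origin and is contained in another, so (5) gives $H_t*I_Q(x)/\log^dt\to c$. For rational $q$, (4) gives

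$$|H_t*f-q\,H_t*I_Q|\le K_t*|f-qI_Q|\ .$$

Apply Lemma 1 to the countably many functions $|f-qI_Q|$. At almost all $x\in Q$, we obtain for all rational $q$ at once

$$\limsup_{t\to\infty}\left|\frac{H_t*f(x)}{\log^dt}-cq\right|\le60^d\,|f(x)-q|\ .$$

Letting $q\to f(x)$ proves the claim almost everywhere on $Q$. Countably many open cubes cover $\mathbb{R}^d$. □

## 4. Weak pointwise consistency for all densities.

We can now prove the main result, which contains Theorem 1.

**THEOREM 2.** *Let $f$ be any density on $\mathbb{R}^d$, $d\ge1$. Then $f_n(x)\to f(x)$ in probability at almost all $x$.*

**PROOF.** Fix $x$ at which $f(x)<\infty$ and the limit in Lemma 2 holds. For $s>0$, put $t=c\,n\log^dn/s$, so that $sf_n(x)=\sum_j1/(t\pi(x-X_j))$. By independence and the definition of $H_t$,

$$\mathbf{E}\,e^{-sf_n(x)}=\left(1-\frac{H_t*f(x)}{t}\right)^n\ .$$

Since $\log t\sim\log n$, Lemma 2 shows that

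$$\frac{n\,H_t*f(x)}{t}=\frac{s\,H_t*f(x)}{c\log^dn}\to sf(x)\ .$$

Therefore $\mathbf{E}\,e^{-sf_n(x)}\to e^{-sf(x)}$. The cases $s=1$ and $s=2$ give

$$\mathbf{E}\left\{\left(e^{-f_n(x)}-e^{-f(x)}\right)^2\right\}\to0\ .$$

So $e^{-f_n(x)}$ tends in probability to the positive constant $e^{-f(x)}$, and the theorem follows on taking logarithms. □

## 5. Relation to the original argument.

The introduction of Devroye and Krzyżak (2002) asserts that the Hilbert product kernel estimate fails to be weakly consistent for some densities when $d>1$. Theorem 2 shows that, in the almost everywhere sense, there are no such densities. The counterexamples in section 3 of that paper concern a different estimate, whose bandwidths depend on $x$. Such bandwidths can pick out, at each point, the rectangles with large averages provided by the theorem of Saks (1935). The kernel $K_t$ instead spreads its weight over many shapes of rectangles at once, and Lemma 1 shows that the exceptional ones do not spoil the result.

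The stochastic comparison in the original proof (Lemma B1 there) uses the statement that if $X$ has distribution function $G$, then $G(X)$ is distributed as a product of $d$ independent uniform variables. This holds for independent continuous coordinates, but not in general. For $d=2$, the mean of $G(X)$ is $(1+\tau)/4$, where $\tau$ is Kendall's tau (see Barbe, Genest, Ghoudi and Rémillard, 1996). The proof above requires no such comparison.
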